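# INVARIANT DENSITY ESTIMATION FOR ERGODIC DIFFUSIONS WITH CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

A stationary Langevin diffusion in dimension $d\ge3$ is observed continuously on $[0,T]$. Its potential is convex and $C^2$, and its invariant density has a fixed exponential envelope, but no bound on any derivative is imposed. We show that the minimax $L^p$ risk has exact order $T^{-2/(d+2)}$ for $p<(d+2)/(d-2)$. For the remaining finite $p$ it has order $T^{-2/(p(d-2))}$, within a factor $\log T$. The Hellinger rate has an elbow in dimension six. For strongly convex potentials with drift of linear growth and anisotropic Hölder density, we determine all $L^p$ rates, $p<\infty$, up to logarithms. The lower bounds require the constants defining the classes to be large enough.

## 1. Introduction

A continuous trajectory of an ergodic diffusion says more about its invariant law than an independent sample of comparable size. Let $d\ge3$, and suppose that we observe the stationary solution of

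$$dX_t=-\nabla V(X_t)\,dt+dW_t,\qquad 0\le t\le T.\tag{1.1}$$

We normalise $V$ so that the invariant law $\mu$ has density $\rho=e^{-2V}$.

For $\rho$ of Hölder smoothness $s$, Dalalyan and Reiss [4] obtained the pointwise rate $T^{-s/(2s+d-2)}$, which is the i.i.d. rate in dimension $d-2$. Strauch [11] extended it to anisotropic smoothness $s_1\le\dots\le s_d$, with $s$ the harmonic mean, and constructed sup-norm adaptive estimators. Amorino and Gloter [1] improved the exponent to

$$\Big(2+\sum_{i\ge3}1/s_i\Big)^{-1}.\tag{1.2}$$

For general ergodic diffusions with Lipschitz coefficients, they proved that (1.2) is minimax at a point and is attained in $L^2$ on compact sets.

The pointwise bounds in [4] and [11, (3.2)] assume a strongly convex potential, which serves to guarantee mixing. We ask how far the rates improve when convexity is also used as a shape constraint.

*The diffusion framework.* We work with two classes.

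**Definition 1.1.** (a) $\Sigma(\mathcal C)$ is the set of probability densities $\rho=e^{-2V}$ such that $V\in C^2(\mathbb R^d)$ is convex and $\rho(x)\le\mathcal Ce^{-|x|/\mathcal C}$.

(b) For $1<s_1\le\dots\le s_d$, the class $\widetilde{\mathbb H}(\mathbf s)=\widetilde{\mathbb H}(\mathbf s,\mathcal L;M_1,M_2)$ consists of the probability densities $\rho=e^{-2V}$, $V\in C^2$, such that

$$\textbf{(I)}\ \ |\nabla V(x)|\le M_1(1+|x|),\qquad\textbf{(II)}\ \ \nabla^2V\ge M_2I,$$

and $\rho$ has Hölder norm of order $s_i$ at most $\mathcal L_i$ on every line parallel to the $i$th axis.

The second class is that of [11, (3.2)], with $s_i=\beta_i+1$. Its members satisfy $\rho\le Ce^{-c|x|^2}$, so it lies in some $\Sigma(\mathcal C)$. We use the risks

$$\mathcal R_p(\widehat\rho,\rho)=\big(\mathbf E\|\widehat\rho-\rho\|_p^p\big)^{1/p},\qquad\mathcal R_p'(\widehat\rho,\rho)=\big(\mathbf E\|\sqrt{\widehat\rho}-\sqrt\rho\|_p^p\big)^{1/p},$$

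and $\mathcal R_\infty=\mathbf E\|\widehat\rho-\rho\|_\infty$. Thus $\mathcal R_2'$ is the Hellinger risk.

*Statement of main results.* Put

$$p_*=\frac{d+2}{d-2},\qquad\psi_T(p)=\begin{cases}T^{-2/(d+2)},&1\le p\le p_*,\\ T^{-2/(p(d-2))},&p_*\le p\le\infty.\end{cases}$$

For large $\mathcal C$, both minimax risks over $\Sigma(\mathcal C)$ have order $\psi_T(p)$. This is exact for $p<p_*$ and holds within a factor $\log T$ for $p_*\le p<\infty$. One estimator, depending only on $d$ and $T$, attains all these bounds. Convexity alone therefore gives the rate of [11] for two derivatives up to the critical Sobolev exponent $p_*$, and no further. Beyond $p_*$, the obstruction is a steep wall with small pieces that the path never visits.

In particular, the squared Hellinger risk has order

$$T^{-4/(d+2)}\quad(d=3,4,5),\qquad T^{-2/(d-2)}\ \text{up to logarithms}\quad(d\ge6).\tag{1.3}$$

For i.i.d. log-concave data in dimension $d\ge2$, the rate is $n^{-2/(d+1)}$ up to logarithms [7, 9]. Replacing $d$ by $d-2$ thus predicts too slow a rate in every dimension $d\ge5$.

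For the anisotropic class, define

$$D(\sigma)=2+\sum_{i\ge3}\frac1{s_i\vee\sigma},\qquad N(\sigma)=\sum_{i=1}^d\Big(\frac2{s_i\vee\sigma}-1\Big)_+,$$

$$\Psi_p(\mathbf s)=\min_{s_3\le\sigma\le s_3\vee2}\frac{1+N(\sigma)/p}{D(\sigma)}.\tag{1.4}$$

For large $M_1,\mathcal L_i$ and $p<\infty$, the minimax $L^p$ rate over $\widetilde{\mathbb H}(\mathbf s)$ is $T^{-\Psi_p(\mathbf s)}$ up to logarithms. This exponent exceeds (1.2) exactly when $s_3<2$. In sup-norm, convexity does not improve on (1.2).

*Relation to earlier work.* We know of no earlier shape-constrained minimax rates for (1.1). That the variance of an occupation time hardly depends on the two shortest sides of the window is due to [1]. We need this for rotated windows and without bounds on the drift, and derive it from a trace inequality. Maximising penalised averages with one-sided bias is an idea from shape-restricted confidence bands [5]. Lemma B.1 is an analogue of the wet-part estimates in [2], and Lemma 2.4 uses the logarithmic Laplace transform as in [8]. Removing caps from a ball is a standard device in i.i.d. lower bounds (see [7]). Here the size of the caps is set by their capacity instead of their mass.

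*Outline of the paper.* Section 2 states the analytic and geometric tools. Section 3 contains the estimator and the main theorems. The remaining proofs are in the Appendices.

## 2. Preliminaries

Constants $c,C$ depend only on $d$, $p$ and the parameters of the class, and $T$ is sufficiently large. We write $|\cdot|$ also for Lebesgue measure, $\mu f=\int f\,d\mu$ and $\mu_Tf=T^{-1}\int_0^Tf(X_t)\,dt$.

Let $\rho\in\Sigma(\mathcal C)$. The drift is locally Lipschitz and monotone, so (1.1) has a unique nonexplosive solution, which is reversible. Moreover,

$$V(x)\ge c|x|-C,\qquad\{V\le C_0\}\text{ contains a ball of radius }c_0.\tag{2.1}$$

Indeed, the envelope gives $\int\rho\wedge e^{-2C_0}\le1/2$ for large $C_0$. The convex set $\{V\le C_0\}$ then has volume at least $1/(2\mathcal C)$ and bounded diameter.

Put $\Omega_1=\{V\le C_0+1\}$ and $\Omega_j=\{j-1<V-C_0\le j\}$ for $j\ge2$. On $\Omega_j$ we have $|x|\le Cj$ and $\sqrt\rho\le Ce^{-j}$.

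### 2.1. Functional inequalities

A log-concave probability measure satisfies the Poincaré inequality with constant at most a universal multiple of its second moment [3]. Hence

$$\operatorname{Var}_\mu u\le C\mu|\nabla u|^2.\tag{PI}$$

No Nash inequality is assumed.

For an invertible matrix $A$ with singular values $h_1\le\dots\le h_d$, let

$$\Gamma(A)=\int_0^\infty\det(AA^\top+tI)^{-1/2}\,dt\le C\,\frac{1+\log(h_3/h_2)}{h_3\cdots h_d}.\tag{2.2}$$

The bound follows by splitting the integral at $h_2^2$ and $h_3^2$. The function $\Gamma$ decreases with $AA^\top$ and is homogeneous of degree $2-d$. It replaces the volume factor $|\det A|^{2/d-1}$ that results from [11, (1.4)].

In the next two lemmas, $x\in\mathbb R^d$, $\|A\|\le1$ and $\kappa=(1+|x|)^{d+4}\Gamma(A)$.

**Lemma 2.1.** *If $u\in H^1(\mu)$ and $\mu u=0$, then*

$$|\det A|^{-1}\int_{x+A[-1,1]^d}u^2\,d\mu\le C\kappa\,\mu|\nabla u|^2.$$

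**Lemma 2.2.** *Let $|f|\le\mathbf 1_{[-1,1]^d}$, and define $\phi_\xi(x+Au)=|\det A|^{-1}e^{\xi\cdot u}f(u)$. There is a random variable $\zeta\ge1$ with $\mathbf P(\zeta>z)\le Ce^{-z}$ such that, for all $\xi\in[-2,2]^d$,*

$$|\mu_T\phi_\xi-\mu\phi_\xi|\le C\Big(\sqrt{\mu|\phi_0|\,\kappa\zeta/T}+\kappa\zeta/T\Big).\tag{2.3}$$

*If $f\ge0$, then also*

$$\big|\sqrt{\mu_T\phi_\xi}-\sqrt{\mu\phi_\xi}\big|\le C\sqrt{\kappa\zeta/T}.\tag{2.4}$$

### 2.2. Flat pieces of convex functions

The following symmetric convex sets describe where $V$ is close to its tangent at $x$:

$$E^0(x,t)=\{u:V(x+u)+V(x-u)-2V(x)\le2t\},$$

$$E(x,t)=\{u\in E^0(x,t):|u|\le1,\ |\nabla V(x)\cdot u|\le1\}.$$

Ellipsoids contained in these sets are taken to be centred at the origin.

**Lemma 2.3.** *Let $\rho\in\Sigma(\mathcal C)$, $t\le1$ and $\delta:=r^2/t\le c$. For all $x\in\Omega_j$ outside a set of measure $Cj^d\delta$, the set $E(x,t)$ contains an ellipsoid with semiaxes $cr\sqrt\delta/j,\ cr,\dots,cr$.*

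By (2.2), such an ellipsoid has $\Gamma\le Cr^{2-d}$, however thin it is. A gradient bound gives more information.

**Lemma 2.4.** *Let $V\in C^2(\mathbb R^m)$ be strongly convex, with $|\nabla V|\le M$ on $B(0,R+1)$, where $M\ge1$. Then, for $t\le1$,*

$$\int_{B(0,R)}|E^0(x,t)|^{-2}\,dx\le C_m(M/t)^m.$$

## 3. Adaptive estimation of the invariant density

### 3.1. Selection rule

Put $r_T=T^{-1/(d+2)}$ and $a_T=r_T^2$. For $k\ge1$, let $\mathcal A_k$ be the set of invertible $d\times d$ matrices with entries in $2^{-k}r_T\mathbb Z$ and $\|A\|\le1\wedge2^kr_T$. Let $Q$ range over the $2^d$ unit cubes into which the coordinate hyperplanes cut $[-1,1]^d$. With $U_t=A^{-1}(X_t-x)$, define

$$S(x;A,\xi,Q)=\frac1{T|\det A|}\int_0^Te^{\xi\cdot U_t}\mathbf 1_Q(U_t)\,dt,\qquad\pi_k(A,x)=k(1+|x|)^{d+1}\sqrt{\frac{\Gamma(A)}T}.$$

The estimator is $\widehat\rho_T=\widehat g^{\,2}$, where

$$\widehat g(x)=\sup_{k\ge1}\ \sup_{A\in\mathcal A_k}\ \sup_{\xi\in[-2,2]^d}\Big[\min_Q\sqrt{S(x;A,\xi,Q)}-\pi_k(A,x)\Big]_+.\tag{3.1}$$

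It need not be log-concave or integrate to one.

*Rounding.* Suppose that $A_0$ is invertible, with singular values in $[\eta,\eta']\subset(0,1]$, and that

$$k\ge C+\log_2\max(r_T/\eta,\ \eta'/r_T).\tag{3.2}$$

Rounding the entries of $A_0/(2\sqrt d)$ gives a matrix $A=A_0(I+\Delta)/(2\sqrt d)\in\mathcal A_k$ with $\|\Delta\|\le1/2$. Consequently,

$$A[-1,1]^d\subset A_0B(0,1),\qquad\Gamma(A)\le C\Gamma(A_0).\tag{3.3}$$

### 3.2. Analysis of the selection rule

Write $g=\sqrt\rho$, and set

$$\mathcal B(x)=g(x)\wedge\inf\big\{2tg(x)+2\pi_k(A,x):t>0,\ k\ge1,\ A\in\mathcal A_k,\ A[-1,1]^d\subset E(x,t)\big\}.$$

**Proposition 3.1.** *For $\rho\in\Sigma(\mathcal C)$, there is a random function $Z\ge0$ such that*

$$-\mathcal B-Z\le\widehat g-g\le Z,\qquad\mathbf E\|Z\|_q^q\le C_qa_T^q\quad(1\le q<\infty).$$

*Proof.* Let $Z(x)=\sup\big(|\sqrt S-\sqrt{\mathbf ES}|-\pi_k\big)_+$, with the supremum over $k,A,\xi,Q$. We have

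$$\mathbf ES=\int_Q\exp\big(\xi\cdot u-2V(x+Au)\big)\,du.$$

By convexity, the exponent is at most $-2V(x)$ plus a linear form in $u$. This form is nonpositive on some $Q$. Hence $\min_Q\mathbf ES\le\rho(x)$, and $\widehat g\le g+Z$.

If $A[-1,1]^d\subset E(x,t)$, then $\xi=2A^\top\nabla V(x)$ lies in $[-2,2]^d$. This choice gives $\mathbf ES\ge e^{-4t}\rho(x)$ for every $Q$, which proves the other inequality.

For $A\in\mathcal A_k$ we have $|\det A|\ge(2^{-k}r_T)^d$, so all singular values are at least $2^{-2dk}r_T$. Thus $\Gamma(A)/T\le2^{Ck}a_T^2$. Also, $\#\mathcal A_k\le2^{Ck}$ and $\pi_k^2\ge k^2(1+|x|)\kappa/T$. By (2.4), the contribution of $(k,A,Q)$ to $Z(x)$ is at most

$$C\sqrt{\kappa\zeta/T}\;\mathbf 1\{\zeta>ck^2(1+|x|)\}.$$

It follows that

$$\mathbf EZ(x)^q\le C_qa_T^q(1+|x|)^{C_q}\sum_k2^{C_qk}e^{-ck^2(1+|x|)}.\tag{3.4}$$

Integration in $x$ completes the proof. $\square$

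### 3.3. Main results

Recall that $d\ge3$ and that the process is stationary.

**Theorem 3.2.** *For every $\mathcal C$ and $1\le p<\infty$, the estimator (3.1) satisfies*

$$\sup_{\rho\in\Sigma(\mathcal C)}\big(\mathcal R_p+\mathcal R_p'\big)(\widehat\rho_T,\rho)\le C\psi_T(p)\times\begin{cases}1,&p<p_*,\\ \log T,&p\ge p_*.\end{cases}$$

**Theorem 3.3.** *For every $1<s_1\le\dots\le s_d$, there is an estimator $\widetilde\rho_T$ such that, for $1\le p<\infty$,*

$$\sup_{\rho\in\widetilde{\mathbb H}(\mathbf s)}\mathcal R_p(\widetilde\rho_T,\rho)\le(\log T)^CT^{-\Psi_p(\mathbf s)}.$$

*If $s_d\le2$, one may take $\widetilde\rho_T=\widehat\rho_T$.*

None of these powers of $T$ can be improved.

**Theorem 3.4.** *Let $1\le p\le\infty$. The infima below are over all estimators based on $(X_t)_{t\le T}$.*

*(a) If $\mathcal C$ exceeds a constant depending on $d$, then*

$$\inf_{\widehat\rho}\sup_{\rho\in\Sigma(\mathcal C)}\mathcal R_p(\widehat\rho,\rho)\ge c\,\psi_T(p).$$

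*For $p<\infty$, the same holds for $\mathcal R_p'$. Both bounds remain true if $\nabla^2V\ge I$ is imposed.*

*(b) Given $\mathbf s$ and $M_2>0$, if $M_1$ and the $\mathcal L_i$ are large enough, then*

$$\inf_{\widehat\rho}\sup_{\rho\in\widetilde{\mathbb H}(\mathbf s)}\mathcal R_p(\widehat\rho,\rho)\ge c\,T^{-\Psi_p(\mathbf s)}.$$

Since $2<p_*$ exactly when $d<6$, these theorems contain (1.3).

**Remark 3.5.** If all $s_i$ equal $s\in(1,2)$, the quotient in (1.4) is monotone in $\sigma$, and

$$\Psi_p=\frac2{d+2}\quad(p\le dp_*),\qquad\Psi_p=\frac{s+d(2-s)/p}{2s+d-2}\quad(p\ge dp_*).$$

For every finite $p$, this exceeds the exponent $s/(2s+d-2)$ of [1, 4, 11]. For $p\le dp_*$, the Hölder smoothness does not enter at all.

**Remark 3.6.** We do not determine the exact logarithmic factors in Theorem 3.3, or in Theorem 3.2 for $p\ge p_*$. When $s_d>2$, the estimator of Theorem 3.3 uses $\mathbf s$.

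## APPENDIX A: PROOFS OF THE FUNCTIONAL INEQUALITIES

*Proof of Lemma 2.1.* Let $\phi=|\det A|^{-1}\mathbf 1_{x+A[-1,1]^d}$. Let $\gamma_t$ be the Gaussian density with mean $x$ and covariance $AA^\top+tI$, and put $G=\int_0^\infty\gamma_t\,dt$. Then $\phi\le C\gamma_0$, $-\Delta G=2\gamma_0$ and $0<G\le\Gamma(A)$. Integration by parts gives $\int u^2(-\Delta G)/G\le\int|\nabla u|^2$. Hence

$$\int\phi u^2\le C\Gamma(A)\int|\nabla u|^2,\qquad u\in H^1(\mathbb R^d).\tag{A.1}$$

For $\lambda<\lambda_0:=e^{-2C_0}$, let $K_\lambda=\{\rho>\lambda\}\cap B(0,R)$. Here $R=C+|x|$ is chosen so that $B(0,R)$ contains the support of $\phi$ and the ball in (2.1).

Move the origin to the centre of that ball, and let $\gamma$ be the gauge of the convex set $K_\lambda$. The map $F(y)=\gamma(y)y/|y|$ sends $K_\lambda$ onto the unit ball. It is $C$-Lipschitz, its inverse is $CR^2$-Lipschitz, and its Jacobian lies in $[cR^{-d},C]$. Transporting an extension operator of the unit ball by $F$ gives an extension $H^1(K_\lambda)\to H^1(\mathbb R^d)$ of squared norm at most $CR^{d+4}$. By (A.1),

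$$\int_{\{\rho>\lambda\}}\phi u^2\le C\kappa\int_{\{\rho>\lambda\}}(u^2+|\nabla u|^2).$$

Integrate over $\lambda\in(0,\lambda_0)$, use $c\rho\le\rho\wedge\lambda_0\le\rho$, and apply (PI). $\square$

*Proof of Lemma 2.2.* We follow the variational approach of [6, 12]. For bounded $U$, the Feynman–Kac bound [12] states that

$$\mathbf Ee^{T\mu_TU}\le\exp\Big(T\sup_{\mu u^2=1}\big\{\mu(Uu^2)-\tfrac12\mu|\nabla u|^2\big\}\Big).$$

Let $|\phi|\le|\phi_0|$ and $w=\mu|\phi_0|$, so that $w\le C$. Write $u=\bar u+v$ with $\bar u=\mu u$, and put $\mathcal E=\mu|\nabla u|^2$. Lemma 2.1, (PI) and $\kappa\ge c$ give

$$\big|\mu\big((\phi-\mu\phi)u^2\big)\big|=\big|2\bar u\,\mu(\phi v)+\mu(\phi v^2)-\mu\phi\,\mu v^2\big|\le C\big(\sqrt{w\kappa\mathcal E}+\kappa\mathcal E\big).$$

For $U=\theta(\phi-\mu\phi)$ with $|\theta|\le c/\kappa$, the supremum is therefore at most $C\theta^2w\kappa$. By Chernoff's bound, with probability at least $1-2e^{-z}$,

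$$|\mu_T\phi-\mu\phi|\le C\big(\sqrt{w\kappa z/T}+\kappa z/T\big).$$

Expand $e^{\xi\cdot u}=\sum_\alpha\xi^\alpha u^\alpha/\alpha!$, and apply this bound to the term of index $\alpha$ with $z+|\alpha|$ in place of $z\ge1$. Both $\sum e^{-|\alpha|}$ and $\sum2^{|\alpha|}(1+|\alpha|)/\alpha!$ converge, which proves (2.3).

If $f\ge0$, then $\mu\phi_\xi\ge e^{-2d}w$. Now (2.4) follows from $|\sqrt a-\sqrt b|\le\min(|a-b|/\sqrt b,\sqrt{|a-b|})$. $\square$

## APPENDIX B: CONVEX GEOMETRY

We use twice that a convex $M$-Lipschitz function $f$ on an interval satisfies

$$\int\big(f(y+h)+f(y-h)-2f(y)\big)\,dy\le2Mh^2,\tag{B.1}$$

where the integral is over those $y$ for which $y\pm h$ lie in the interval.

**Lemma B.1.** *Let $K\subset\mathbb R^n$ be closed and convex, with $B(0,c_1)\subset K\subset B(0,R)$, and let $r\le c_1/2$. Let $W$ be the set of points of $K$ that are not the centre of an $(n-1)$-dimensional disc of radius $r$ contained in $K$. Then $|W|\le C_nR^{n-1}r^2/c_1$.*

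*Proof.* The gauge $\gamma$ of $K$ is convex and $c_1^{-1}$-Lipschitz. Put

$$\omega_r(z)=\sup_{|u|\le r}\{\gamma(z+u)+\gamma(z-u)-2\gamma(z)\}.$$

If $|u|\le r$ and $u$ is orthogonal to a subgradient at $z$, then $\gamma(z-u)\ge\gamma(z)$, so $\gamma(z+u)\le\gamma(z)+\omega_r(z)$. Every $z\in W$ therefore satisfies $1-\gamma(z)<\omega_r(z)$. It also satisfies $\gamma(z)>1/2$, since $r\le c_1/2$.

Use polar coordinates $z=\lambda\theta$, $\theta\in\partial K$, with $dz=\lambda^{n-1}d\lambda\,\nu(d\theta)$. Homogeneity gives $\omega_r(\lambda\theta)=\lambda\omega_{r/\lambda}(\theta)$. For $1/2\le\lambda\le1$, it follows that

$$\omega_r(\lambda\theta)\le\omega_{2r}(\theta)\le2\omega_{2r}(\lambda\theta).$$

Hence $|W|\le\int\omega_{2r}\,d\nu\le C_n\int_K\omega_{2r}$. By convexity, $\omega_{2r}$ is at most the sum of the second differences with increments $u\in\{\pm2r\}^n$. Apply (B.1) to each of them along the lines parallel to $u$ that meet $K$. $\square$

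*Proof of Lemma 2.3.* By (2.1), the body

$$K=\{(x,y):V(x)\le y\le C_0+j+1\}\subset\mathbb R^{d+1}$$

contains a ball of radius $c$ and has diameter at most $Cj$. For $x\in\Omega_j$, it contains the segment $\{x\}\times[V(x),V(x)+t]$.

By Lemma B.1 and Fubini's theorem, for $x$ outside a set of measure $Cj^dr^2/t$, some point of this segment is the centre of a $d$-dimensional disc of radius $r$ in $K$. Cutting that disc by the horizontal hyperplane through its centre gives a $(d-1)$-dimensional disc of vectors $u$, of radius $r$, with $V(x\pm u)\le V(x)+t$. By convexity $|\nabla V(x)\cdot u|\le t$, so this disc lies in $E(x,t)$.

To obtain some thickness, fix a line parallel to $e_i$, and let $J$ be its intersection with $\{V\le C_0+j\}$. The oscillation of $V$ on $J$ is at most $Cj$. So its slope is at most $C_1j/\delta$, with $C_1\ge1$, at distance at least $\delta/2$ from the endpoints. Put

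$$r'=\frac{\delta\sqrt t}{2C_1j}=\frac{r\sqrt\delta}{2C_1j}.$$

By (B.1), the second difference with step $r'$ has integral at most $\delta t$ over the points at distance at least $\delta$ from the endpoints. Thus $r'e_i\in E(x,t)$ for all $x\in J$ outside a set of length $3\delta$.

Integrating over lines and summing over $i$ shows that $E(x,t)\supset B(0,r'/\sqrt d)$ outside a set of measure $Cj^{d-1}\delta$. The convex hull of this ball and the disc contains the required ellipsoid. $\square$

*Proof of Lemma 2.4.* Let $V^*$ be the Legendre transform of $V$. For $|x|\le R$, put

$$P(x)=\{\xi:V(x)+V^*(\xi)-x\cdot\xi\le t\}=\{\xi:V(x+u)\ge V(x)+\xi\cdot u-t\ \text{for all }u\}.$$

Taking $|u|=1$ shows that $P(x)$ lies in the closed ball $B$ of radius $2M$. Define

$$\Lambda(x)=t\log\int_Be^{(x\cdot\xi-V^*(\xi))/t}\,d\xi.$$

The probability density on $B$ proportional to the integrand has mean $\nabla\Lambda(x)$ and covariance $t\nabla^2\Lambda(x)$. It is bounded by $e/|P(x)|$, so its covariance has determinant at least $c|P(x)|^2$. Since $\nabla\Lambda$ is injective with values in $B$,

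$$\int_{B(0,R)}|P(x)|^2\,dx\le Ct^m\int\det\nabla^2\Lambda\le C(tM)^m.\tag{B.2}$$

It remains to show that $|E^0(x,t)|\,|P(x)|\ge ct^m$. Write $P=P(x)$ and $F(u)=V(x+u)-V(x)-\nabla V(x)\cdot u\ge0$. Suppose that $F(u)>t$. Choose $\lambda\in(0,1)$ with $F(\lambda u)=t$, and put $\eta=\nabla F(\lambda u)$ and $b=\lambda\,\eta\cdot u\ge t$. For every $v$,

$$F(v)\ge\frac tbF(v)\ge\frac tb\,(t-b+\eta\cdot v)\ge\frac tb\,\eta\cdot v-t.$$

Hence $\xi=t\eta/b$ belongs to $P-\nabla V(x)\subset P-P$, and $\xi\cdot u=t/\lambda>t$.

So $F\le t$ on the symmetric set $t(P-P)^\circ$, where $\circ$ denotes the polar body. This set is therefore contained in $E^0(x,t)$. By John's theorem, its volume is at least $ct^m/|P|$. $\square$

## APPENDIX C: PROOFS OF THE UPPER BOUNDS

### C.1. Proof of Theorem 3.2

We have $|\widehat\rho_T-\rho|\le2g|\widehat g-g|+Z^2$. By Proposition 3.1, it suffices to bound $\|\mathcal B\|_p$.

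For $a>0$ and $j\ge1$, put

$$\ell=1+|\log(a/a_T)|,\qquad t=ae^j,\qquad r=r_T\Big(\frac{\ell j^{d+2}a_T}a\Big)^{2/(d-2)}.$$

Then

$$\delta=\frac{r^2}t=e^{-j}(\ell j^{d+2})^{4/(d-2)}\Big(\frac{a_T}a\Big)^{p_*}.$$

We claim that

$$|\{x\in\Omega_j:\mathcal B(x)>Ca\}|\le Cj^d\min(1,\delta).\tag{C.1}$$

If $t>1$, this follows from $\mathcal B\le g\le Ce^{-j}$. If $\delta>c$, it follows from $|\Omega_j|\le Cj^d$.

Otherwise, let $x$ lie outside the exceptional set of Lemma 2.3. Since $|\log(r/r_T)|+|\log\delta|\le C(\ell+j)$, the ellipsoid of that lemma satisfies (3.2) for some $k\le C\ell j$. By (2.2) and (3.3), there is $A\in\mathcal A_k$ with $A[-1,1]^d\subset E(x,t)$ and

$$\pi_k(A,x)\le C\ell j^{d+2}(Tr^{d-2})^{-1/2}=Ca.$$

Also $tg(x)\le Ca$, which proves (C.1).

Sum over $j$, using $\min(1,\delta)\le\delta^{1/(2p_*)}$ for $a\le a_T$ and $\min(1,\delta)\le\delta$ for $a>a_T$. As $\mathcal B$ is bounded, we get

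$$\|\mathcal B\|_p^p\le C\int_0^{a_T}a^{p-1}\ell^C\Big(\frac{a_T}a\Big)^{1/2}da+C\int_{a_T}^Ca^{p-1}\ell^{4/(d-2)}\Big(\frac{a_T}a\Big)^{p_*}da.$$

For $p<p_*$, this is at most $Ca_T^p$. For $p\ge p_*$, it is at most

$$Ca_T^{p_*}(\log T)^{1+4/(d-2)}=CT^{-2/(d-2)}(\log T)^{p_*}.$$

Taking $p$th roots finishes the proof. $\square$

### C.2. Proof of Theorem 3.3

Let $m=\#\{i:s_i\le2\}$. The letter $L$ denotes a power of $\log T$ that may change from line to line.

*Step 1: the estimator.* If $m=d$, take $\widetilde\rho_T=\widehat\rho_T$.

If $m<d$, let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s_d\rceil$. Modify Section 3.1 as follows:

- Use only $k\ge\log T$.
- Use only matrices $A=A'\oplus\operatorname{diag}(b_{m+1},\dots,b_d)\in\mathcal A_k$ with $b_i>0$.
- Let $\xi$ and $Q$ be $m$-dimensional, and replace the weight in $S$ by $e^{\xi\cdot u'}\mathbf 1_Q(u')\prod_{i>m}K(u_i)$, where $u'=(u_1,\dots,u_m)$.

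With $b(A)=\log T\sum_{i>m}b_i^{s_i}$, define

$$\widetilde\rho_T(x)=\sup_{k,A,\xi}\Big[\min_QS-\pi_k-\pi_k^2-b(A)\Big]_+.$$

Taylor expansion in the last $d-m$ coordinates, one at a time, shows that

$$\Big|\mathbf ES-\int_Qe^{\xi\cdot u'}\rho\big(x+(A'u',0)\big)\,du'\Big|\le b(A).$$

The argument of Proposition 3.1 then gives

$$|\widetilde\rho_T-\rho|\le\mathcal B'+Z',\qquad\mathcal B'(x)=\rho(x)\wedge C\inf\{t\rho(x)+\pi_k+\pi_k^2+b(A)\}.\tag{C.2}$$

The infimum is over $t,k,A$ with $A'[-1,1]^m\times\{0\}\subset E(x,t)$, and $Z'=\sup(|S-\mathbf ES|-\pi_k-\pi_k^2)_+$. Using (2.3) in place of (2.4) yields (3.4) for $Z'$, with the sum restricted to $k\ge\log T$. Hence $\mathbf E\|Z'\|_p^p\le CT^{-p}$.

If $m=d$, Proposition 3.1 gives (C.2) with $A'=A$, $b(A)=0$ and $Z'=C(Z+Z^2)$. In that case $\Psi_p\le2/(d+2)$. So in both cases it remains only to bound $\mathcal B'$. The Gaussian tail of $\rho$ allows us to restrict to $|x|\le\log T$.

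*Step 2: choice of the window.* Fix $\sigma\in[s_3,s_3\vee2]$, and put

$$a=a(\sigma)=T^{-1/D(\sigma)},\qquad h_i=a^{1/(s_i\vee\sigma)}.\tag{C.3}$$

Then $h_1=h_2=h_3$ and $Ta^2h_3\cdots h_d=1$. We show that $\mathcal B'\le La$ outside a set of measure $La^{N(\sigma)}$, and everywhere if $\sigma=s_3$. We may assume that $t:=a/\rho(x)\le1$.

For $i\le m$ and $h=a^{1/s_i}/L$, the Hölder condition gives

$$\rho(x\pm he_i)\ge\rho(x)\big(1\mp2h\,\partial_iV(x)-t/10\big).$$

By (I), and since $t\ge ca$ and $s_i\le2$, we have $(2h\,\partial_iV(x))^2\le t/10$. Multiplying the two inequalities gives $\rho(x+he_i)\rho(x-he_i)\ge e^{-4t}\rho(x)^2$. Hence $he_i\in E(x,t)$.

Let $\eta_1\le\dots\le\eta_m$ be the semiaxes of the John ellipsoid of $E(x,t)\cap(\mathbb R^m\times\{0\})$, and put $\eta_i=a^{1/s_i}$ for $i>m$. John's theorem and the min–max principle yield

$$\eta_i\ge a^{1/s_i}/L\quad\text{for all }i.\tag{C.4}$$

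By (2.2), (3.3) and (C.2), with $k$ of order $\log T$, we have $\mathcal B'(x)\le La$ as soon as

$$\eta_3\cdots\eta_d\ge h_3\cdots h_d/L.\tag{C.5}$$

For $\sigma=s_3$, this follows from (C.4).

For $\sigma>s_3$, we have $m\ge3$ and $\sigma\le2$. Apply Lemma 2.4 at height $ca\le t$ on each slice parallel to $\mathbb R^m\times\{0\}$, with $M=C\log T$. By (II), $E^0(x,ca)\subset B(0,C\sqrt a)$, so by (I) it is contained in $E(x,t)$. Markov's inequality and Fubini's theorem now give

$$\eta_1\cdots\eta_m\ge ch_1\cdots h_m\tag{C.6}$$

outside a set of measure $L\prod_{i\le m}(h_i^2/a)=La^{N(\sigma)}$.

If $\eta_3\ge h_3$, then (C.4) gives $\eta_i\ge h_i/L$ for all $i\ge3$, and (C.5) holds. If $\eta_3<h_3$, then $\eta_1\eta_2\le h_1h_2$, and (C.5) follows from (C.6).

*Step 3: integration.* The values $a(\sigma)$ fill an interval. At its upper end there is no exceptional set, and at its lower end $N(\sigma)=0$. Integrating the distribution function of $\mathcal B'$ therefore gives

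$$\|\mathcal B'\|_p^p\le L\max_\sigma a(\sigma)^{p+N(\sigma)}=LT^{-p\Psi_p(\mathbf s)}.\qquad\square$$

## APPENDIX D: PROOF OF THE LOWER BOUNDS

We use Assouad's argument. Let $(\mathbf P_\theta,f_\theta)$ be indexed by $\theta\in\{0,1\}^n$, and let $G_1,\dots,G_n$ be disjoint sets. Suppose that, whenever $\theta$ and $\theta'$ differ only in coordinate $l$,

$$\int_{G_l}|f_\theta-f_{\theta'}|^p\ge\Delta,\qquad\int\min(d\mathbf P_\theta,d\mathbf P_{\theta'})\ge\tfrac12.$$

Averaging over $\theta$ and pairing neighbours shows that every estimator satisfies

$$\max_\theta\mathbf E_\theta\|\widehat f-f_\theta\|_p^p\ge2^{-p-1}n\Delta.\tag{D.1}$$

Both constructions below work for $f_\theta=\rho_\theta$ and for $f_\theta=\sqrt{\rho_\theta}$. For $p=\infty$, one pair of neighbours suffices.

### D.1. Concentrated curvature: proof of Theorem 3.4(b)

Fix $\sigma\in[s_3,s_3\vee2]$, and take $a,h_i$ from (C.3). Put

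$$n_i=\big\lfloor\tfrac14\min(1/h_i,\ h_i/a)\big\rfloor,$$

which tends to infinity. Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. If $s_i\vee\sigma\ge2$, set $v_i=0$. Otherwise define $v_i$ by

$$v_i(0)=v_i'(0)=0,\qquad v_i''(y)=\frac a{h_i^2}\sum_{l=1}^{n_i}\chi\Big(\frac{y-l/n_i}{h_i}\Big).$$

Then $|v_i'|\le C$. Since $a\le h_i^{s_i}$, for $|y-y'|\le1$ we also have

$$|v_i'(y)-v_i'(y')|\le C\min\Big(\frac a{h_i^2}|y-y'|,\ \frac a{h_i}+|y-y'|\Big)\le C|y-y'|^{s_i-1}.$$

Let $H=\operatorname{diag}(h_i)$, and let $y_l$ run through the $n=\prod n_i$ points $(l_1/n_1,\dots,l_d/n_d)$, $1\le l_i\le n_i$. The cells $G_l=y_l+H[-1,1]^d$ are disjoint, and their total volume has order $a^{N(\sigma)}$. Choose a smooth $\varphi$ supported in $[-1,1]^d$ with $\varphi(0)=1$. Set $\rho_\theta\propto e^{-2U_\theta}$, where

$$U_\theta(x)=M_2|x|^2+\sum_iv_i(x_i)+\tau a\sum_l\theta_l\,\varphi\big(H^{-1}(x-y_l)\big).$$

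On each cell, the first two terms have Hessian at least $M_2I+caH^{-2}$. So (II) holds for a small constant $\tau>0$. The bounds on $v_i$ and the inequality $a\le h_i^{s_i}$ give (I) and uniform Hölder bounds for $\rho_\theta$. Thus $\rho_\theta\in\widetilde{\mathbb H}(\mathbf s)$ for large $M_1,\mathcal L_i$.

Changing $\theta_l$ changes the normalising constant by a factor $1+O(a\det H)$. Since $\rho_\theta\ge c$ on the cells, we may take $\Delta=c(\tau a)^p\det H$. By Girsanov's theorem, neighbours satisfy

$$\mathrm{KL}(\mathbf P_\theta,\mathbf P_{\theta'})=\mathrm{KL}(\mu_\theta,\mu_{\theta'})+\frac T2\,\mu_\theta|\nabla U_\theta-\nabla U_{\theta'}|^2\le Ca+C\tau^2\,\frac{Ta^2\det H}{h_1^2}=Ca+C\tau^2.$$

For small $\tau$, Pinsker's inequality gives the affinity condition. Hence (D.1) yields the lower bound $ca^{p+N(\sigma)}$. Maximising over $\sigma$ proves (b). $\square$

### D.2. Unvisited walls: proof of Theorem 3.4(a)

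The preceding construction, with all $s_i=2$ and $M_2=1$, gives the bound $cT^{-2/(d+2)}$. It remains to prove the bound $cT^{-2/(p(d-2))}$.

Put $r=(\tau/T)^{1/(d-2)}$, with $\tau>0$ small. Choose $n\ge cr^{1-d}$ unit vectors $w_l$ at mutual distances at least $4r$, and let

$$H_l=\{x:x\cdot w_l\ge1-r^2\},\qquad G_l=H_l\cap B(0,1).$$

The caps $G_l$ are disjoint and have volume of order $r^{d+1}$. Set $\rho_\theta\propto e^{-2U_\theta}$, where

$$U_\theta(x)=|x|^2+M\Big[(|x|^2-1)_+^3+\sum_l\theta_l\,(x\cdot w_l-1+r^2)_+^3\Big].$$

These potentials are $C^2$, with Hessian at least $2I$. They equal $|x|^2$ on $B(0,1/2)$, so $\rho_\theta\le Ce^{-2|x|^2}$ uniformly in $M$. We will choose $M$ large, depending on $T$.

Let $\theta,\theta'$ be neighbours with $\theta_l=0$ and $\theta_l'=1$. On $G_l$ we have $\rho_\theta\ge c$, whereas $\rho_{\theta'}\to0$ almost everywhere as $M\to\infty$. So we may take $\Delta=cr^{d+1}$.

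Outside $H_l$, the two drifts coincide and $\rho_{\theta'}\ge\rho_\theta$. By local uniqueness, $\mathbf P_{\theta'}\ge\mathbf P_\theta$ on the set of paths avoiding $H_l$. It therefore suffices to show that, under $\mathbf P_\theta$, the path hits $H_l$ by time $T$ with probability at most $1/2$.

Let $u$ be smooth with compactly supported gradient. The forward–backward decomposition of [10] states that

$$u(X_t)-u(X_0)=\tfrac12\mathcal M_t-\tfrac12\big(\widetilde{\mathcal M}_T-\widetilde{\mathcal M}_{T-t}\big).$$

Here $\mathcal M$ and $\widetilde{\mathcal M}$ are martingales for the process and its time reversal, each with second moment $T\mu_\theta|\nabla u|^2$ at time $T$. Doob's inequality gives

$$\mathbf E_\theta\sup_{t\le T}u(X_t)^2\le C\big(\mu_\theta u^2+T\mu_\theta|\nabla u|^2\big).\tag{D.2}$$

Take $u=u_1+u_2$, with smooth nonnegative functions chosen as follows:

- $u_1$ equals one on $B(w_l,2r)$, vanishes outside $B(w_l,3r)$, and has $|\nabla u_1|\le C/r$.
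- $u_2$ equals one on $\{|x|^2\ge1+2r^2\}$ and vanishes on the unit ball.

If $x\in H_l$ and $|x|^2\le1+2r^2$, then $|x-w_l|\le2r$. Hence $u\ge1$ on $H_l$.

As $M\to\infty$, we have $\mu_\theta(|x|>1)\to0$ uniformly in $\theta$, so the contribution of $u_2$ to (D.2) vanishes. The hitting probability is thus at most

$$C(r^d+Tr^{d-2})+o(1)=C(r^d+\tau)+o(1).$$

This is below $1/2$ for small $\tau$ and large $M$. Now (D.1) gives the lower bound $cnr^{d+1}\ge cr^2$, which has order $T^{-2/(d-2)}$. Taking $p$th roots completes the proof. $\square$

## REFERENCES

[1] AMORINO, C. and GLOTER, A. Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes. arXiv:2110.02774.

[2] BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

[3] BOBKOV, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

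[4] DALALYAN, A. and REISS, M. (2007). Asymptotic statistical equivalence for ergodic diffusions: The multidimensional case. *Probab. Theory Related Fields* **137** 25–47.

[5] DÜMBGEN, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

[6] GAO, F., GUILLIN, A. and WU, L. (2014). Bernstein-type concentration inequalities for symmetric Markov processes. *Theory Probab. Appl.* **58** 358–382.

[7] KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

[8] KLARTAG, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16** 1274–1290.

[9] KUR, G., DAGAN, Y. and RAKHLIN, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

[10] LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

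[11] STRAUCH, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* **46** 3451–3480.

[12] WU, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **36** 435–445.
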